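# Approximately Bayes-Optimal Classifiers for the Macro-F1 of Averages

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiclass classifiers are often scored by the harmonic mean of macro-averaged precision and macro-averaged recall, one of the two measures known as macro-F1. Existing efficient consistent algorithms require the measure to be concave, or a single ratio of linear functions of the confusion matrix. This measure is neither. We prove that, unless NP = RP, no algorithm running in time polynomial in the number of classes $K$ can approach its Bayes optimum, even when the label probabilities are known. We then give a polynomial-time algorithm, PoissonVote, that attains $0.79$ of the optimum, up to an additive $O(1/K)$. It approximates the whole trade-off between macro-precision and macro-recall within the same factor. The algorithm rounds a linear relaxation, and we show that no rounding can guarantee more than $2(\sqrt2-1)\approx0.828$ of the relaxation's value.

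## 1 Introduction

In problems with many classes, accuracy mostly reflects performance on the frequent ones. A common remedy is to compute the precision (positive predictive value) and the recall of each class, and to weight all classes equally. The harmonic mean of the two averages is the macro-F1 score of Sokolova and Lapalme [18]. Following Opitz and Burst [14], we call it the *F1 of averages*, to distinguish it from the average of the per-class F1 scores.

The natural benchmark for a measure is its Bayes optimum, the best value over all randomized classifiers. Narasimhan et al. [11, 12] ask how to design consistent algorithms for general functions of the confusion matrix. They give efficient ones for concave and ratio-of-linear measures. The F1 of averages contains a sum of $K$ ratios with different denominators and lies outside both families. Searching over cost-sensitive rules takes time exponential in $K$.

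This leaves two questions. Can the Bayes optimum be approached efficiently? If not, how much of it can be guaranteed?

The difficulty is that precision does not depend on how often a class is predicted. A class can reach its largest possible precision while being predicted almost never, and thereby leave its points to competing classes. A good classifier must decide, jointly over all classes, how much precision each one gives up for recall.

Our contributions are as follows.

- We rule out efficient consistent algorithms unless NP = RP. Any approximation factor above $84/85$ is already hard.
- We give a polynomial-time algorithm with factor $0.79$ for macro-precision and macro-recall simultaneously, and a plug-in version that works from samples. To our knowledge, no approximation guarantee for this measure has been published.
- We show that the best factor obtainable relative to our relaxation lies between $0.79$ and $0.829$.

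## 2 Related Literature

### 2.1 Performance Measures

For binary ratio-of-linear measures, thresholding the label probability is optimal [8]. Multiclass extensions reduce concave and ratio-of-linear measures to cost-sensitive classification [11, 12]. For the average of per-class F1 scores, [10] gives a local method based on biconcave programming.

The closest work is that of Schultheis et al. [17], who study general aggregates of per-label confusion matrices and name the F1 of averages as an example. Under regularity assumptions they show that an optimal rule is cost-sensitive, with unknown costs. Their consistency guarantee needs concavity. They also note that sums of ratios are NP-hard to optimize in general [16]. This does not decide the case in which the ratios come from a confusion matrix.

### 2.2 Algorithms Based on Linear Programming

Once a target precision is fixed, attaining it is a linear constraint on the classifier. This observation is used in fair classification by Celis et al. [4] and by Zeng, Dobriban and Cheng [19]. We use it for each class separately, and replace the enumeration of $K$ targets by a distribution over targets for each class.

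The result is a configuration linear program of the kind used in welfare maximization, where sampling and fair contention resolution are standard [5]. Poisson comparisons are also used for concave coverage [3]. Our analysis of recall is the usual one from this literature. The new part is the analysis of precision, which is not monotone in the set of points a class receives.

The constant $2(\sqrt2-1)$ is that of Ageev and Sviridenko [1] for the maximization version of facility location. Our lower bounds embed a graph case of that problem into classification.

## 3 Problem Formulation and Notations

Let $(X,Y)$ take values in $\mathcal X\times[K]$, with $K\ge2$. Write $\eta_k(x)=\Pr(Y=k\mid X=x)$ and $\pi_k=\Pr(Y=k)>0$. For $g:\mathcal X\to[0,1]$, define
$$\mathrm{ppv}_k(g)=\frac{\mathbb E[\eta_k(X)g(X)]}{\mathbb E\,g(X)},\qquad \mathrm{rec}_k(g)=\frac{\mathbb E[\eta_k(X)g(X)]}{\pi_k}.$$

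**Definition 3.1 (Classifier).** A classifier is a tuple $h=(h_1,\dots,h_K)$ of nonnegative measurable functions summing to one. It predicts $k$ at $x$ with probability $h_k(x)$.

**Definition 3.2 (F1 of averages).** The macro-precision, macro-recall and F1 of averages of $h$ are
$$P(h)=\frac1K\sum_k\mathrm{ppv}_k(h_k),\qquad R(h)=\frac1K\sum_k\mathrm{rec}_k(h_k),\qquad F(h)=H(P(h),R(h)),$$
where $H(a,b)=2ab/(a+b)$ and $H(0,0)=0$. A class that is never predicted has precision zero.

The function $H$ is homogeneous of degree one, and it is nondecreasing and $2$-Lipschitz in each argument. Let $\mathrm{OPT}=\sup_hF(h)$. Let $\mathrm{OPT}_\gamma$ be the supremum over classifiers that predict every class with probability at least $\gamma$.

A distribution is *explicit* if $\mathcal X$ is finite and the rational numbers $w(x)=\Pr(X=x)>0$ and $\eta_k(x)$ are given as input. In that case, let $p_k=\max_x\eta_k(x)$ and $T_k=\{x:\eta_k(x)=p_k\}$. No function has precision above $p_k$ for class $k$, so adding a positive multiple of $\mathbf 1_{T_k}$ never lowers precision.

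## 4 Approximating the Bayes-Optimal Classifier

### 4.1 A Constant Fraction of the Optimum Is Attainable

**Theorem 4.1 (Main result).** There are an absolute constant $C$ and a randomized polynomial-time algorithm with the following property. Given an explicit distribution, it outputs a list of classifiers. With probability at least $0.9$, for every classifier $f$ the list contains an $h$ with
$$P(h)\ge0.79\,P(f)-C/K,\qquad R(h)\ge0.79\,R(f)-C/K.$$
In particular, the best member of the list has $F(h)\ge0.79\,\mathrm{OPT}-4C/K$.

The same list serves for any weighted harmonic or arithmetic mean of $P$ and $R$. The additive term has the order of the score of random guessing, which is $1/K$. Our constant $C$ is very large, but small values of $K$ can be handled by enumeration.

**Corollary 4.2.** For each fixed $\xi>0$, a randomized algorithm finds a classifier with $F(h)\ge0.79\,\mathrm{OPT}-\xi$, with probability at least $0.9$. It runs in polynomial time on explicit distributions with any number of classes.

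The precision of an arbitrarily rare prediction cannot be estimated from data. When working from samples, we therefore compare with $\mathrm{OPT}_\gamma$.

**Corollary 4.3.** Let $\mathcal X$ be arbitrary and $\min_k\pi_k\ge\gamma$. Suppose we are given $\hat\eta:\mathcal X\to[0,1]^K$ with $\max_k\mathbb E|\hat\eta_k(X)-\eta_k(X)|\le\gamma/K^3$. Using $\mathrm{poly}(K,1/\gamma)$ unlabeled samples and time, one can find, with probability at least $2/3$, a classifier with
$$F(h)\ge0.79\,\mathrm{OPT}_\gamma-O(1/K).$$

### 4.2 The Optimum Itself Is Not Attainable

**Theorem 4.4.** There is a constant $\xi_0>0$ such that, unless NP = RP, no randomized polynomial-time algorithm achieves either of the following with probability $2/3$ on all explicit distributions:

(a) $F(h)\ge\alpha\,\mathrm{OPT}-C'/K$, for constants $\alpha>84/85$ and $C'$;

(b) $F(h)\ge\mathrm{OPT}-\xi_0$.

The same holds in the setting of Corollary 4.3, with benchmark $\mathrm{OPT}_\gamma$, even if the learner is given labeled samples and $\hat\eta=\eta$.

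Here a learner's output must be evaluable in polynomial time. The proof turns a factor $\alpha$ into a factor arbitrarily close to $5\alpha-4$ for Max-Cut, and then applies Håstad's bound [7]. The optimal Max-Cut hardness announced in [13] would replace $84/85$ by $0.976$.

## 5 PoissonVote: Rounding a Distribution over Precision Targets

Our relaxation lets each class randomize over its prediction region. It only requires each point to be claimed at most once on average.

**Definition 5.1 (Plan).** A plan $\mu$ consists of finitely supported probability measures $\mu_1,\dots,\mu_K$ on $[0,1]^{\mathcal X}$ such that
$$\sum_k\int g(x)\,d\mu_k(g)\le1\quad\text{for all }x.\tag{1}$$
Its values are
$$P(\mu)=\frac1K\sum_k\int\mathrm{ppv}_k\,d\mu_k,\qquad R(\mu)=\frac1K\sum_k\int\mathrm{rec}_k\,d\mu_k.$$
Within a plan, the zero function is credited with precision $p_k$.

The algorithm uses the constants
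$$\Lambda=25/16,\qquad\rho=0.7903,\qquad\varepsilon=10^{-4},\qquad\delta=\varepsilon^2/200.$$

**Step 1.** Let $s$ range over the multiples of $1/K$ in $[0,p_k]$. For each $i\in\{0,\dots,K\}$, solve the following linear program in $\lambda_{ks}$ and $y_{ks}(x)$:
$$\begin{aligned}
\text{maximize}\quad&\sum_{k,s}\mathrm{rec}_k(y_{ks})\\
\text{subject to}\quad&\sum_{k,s}s\lambda_{ks}\ge i,\qquad\sum_s\lambda_{ks}=1,\qquad0\le y_{ks}(x)\le\lambda_{ks},\\
&\sum_{k,s}y_{ks}(x)\le1,\qquad\sum_xw(x)(\eta_k(x)-s)\,y_{ks}(x)\ge0.
\end{aligned}$$
If it is feasible, form a plan by putting mass $\lambda_{ks}$ on $y_{ks}/\lambda_{ks}$ whenever $\lambda_{ks}>0$. This plan has $KP(\mu)\ge i$. The remaining steps are applied to each such plan.

**Step 2.** We remove functions that could affect many classes at once. Define the vectors
$$v^P_{k,g}(x)=\frac{w(x)\eta_k(x)g(x)}{\mathbb E\,g(X)},\qquad v^R_{k,g}(x)=\frac{w(x)\eta_k(x)g(x)}{\pi_k},$$
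both equal to zero when $g=0$. For $*\in\{P,R\}$, let $\nu^*=\sum_k\int v^*_{k,g}\,d\mu_k(g)$. Let $V^P=KP(\mu)$ and $V^R=KR(\mu)$.

Call $g$ *heavy* if $\langle g,\nu^*\rangle>\delta V^*$ for some $*$, where $\langle g,\nu\rangle=\sum_xg(x)\nu(x)$. Replace every heavy function in the plan by zero.

**Step 3.** For each class $k$ and each $g$ in the support of $\mu_k$, create an independent $\mathrm{Poisson}(\Lambda\mu_k(\{g\}))$ number of *voters* of type $(k,g)$.

At a point $x$, each voter of type $(k,g)$ is active independently with probability $g(x)$. If any voter is active, one active voter is selected uniformly. Given the voters, let $u_k(x)$ be the probability that the selected voter has class $k$.

**Step 4.** Set
$$\tilde h_k=(1-\varepsilon)u_k+(\varepsilon/K)\mathbf 1_{T_k}.$$
These functions sum to at most one. Give the remaining probability to class $1$, and add the resulting classifier $h$ to the list. Steps 3 and 4 are run independently $\lceil\log_2(20(K+1))\rceil$ times for each plan.

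There are $\Lambda K$ voters in expectation. Voter $j$ is selected at $x$ with probability $g_j(x)\int_0^1\prod_{l\ne j}(1-zg_l(x))\,dz$, so all scores can be computed exactly. Truncating the Poisson variables and sampling them to finite accuracy changes the failure probability negligibly. The algorithm therefore runs in polynomial time.

The central fact is that the rounding serves every class in expectation, with no additive loss.

**Proposition 5.2.** Draw voters from any plan as in Step 3. Then, for every $k$,
$$\mathbb E\,\mathrm{rec}_k(u_k)\ge\rho\int\mathrm{rec}_k\,d\mu_k,\qquad\mathbb E\,\mathrm{ppv}_k(\tilde h_k)\ge\rho\int\mathrm{ppv}_k\,d\mu_k.$$

A class can lose precision in two ways. Other voters may take its best points, or one of its own voters with a large and imprecise region may swamp the rest. The proof separates these effects using concavity and a correlation inequality. Both are then offset by the event that the class has no voter, in which case its precision is $p_k$.

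No other rounding can do much better relative to the value of the plan.

**Theorem 5.3.** For every $\alpha>2(\sqrt2-1)$ and every $C'$, there are an explicit distribution and a plan $\mu$ with
$$\mathrm{OPT}<\alpha\,H(P(\mu),R(\mu))-C'/K.$$

## 6 Summary and Discussion

Unless NP = RP, the F1 of averages has no efficient consistent algorithm, but $0.79$ of its optimum can be guaranteed up to $O(1/K)$. We have not determined the exact polynomial-time threshold, which lies between $0.79$ and $84/85$. Certifying a factor above $0.829$ requires a stronger relaxation. We have also made no attempt to obtain a practical additive constant.

The optimal classifiers in our lower bounds collect precision from classes that they almost never predict, and recall from classes that they almost always predict wrongly. This supports the caution of [14] about interpreting the measure.

## References

[1] A. Ageev and M. Sviridenko. An 0.828-approximation algorithm for the uncapacitated facility location problem. *Discrete Applied Mathematics*, 1999.

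[2] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. Proof verification and the hardness of approximation problems. *JACM*, 1998.

[3] S. Barman, O. Fawzi and P. Fermé. Tight approximation guarantees for concave coverage problems. *STACS*, 2021.

[4] L. E. Celis, L. Huang, V. Keswani and N. Vishnoi. Classification with fairness constraints: a meta-algorithm with provable guarantees. *FAT\**, 2019.

[5] U. Feige and J. Vondrák. The submodular welfare problem with demand queries. *Theory of Computing*, 2010.

[6] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 1960.

[7] J. Håstad. Some optimal inapproximability results. *JACM*, 2001.

[8] O. Koyejo, N. Natarajan, P. Ravikumar and I. Dhillon. Consistent binary classification with generalized performance metrics. *NeurIPS*, 2014.

[9] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

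[10] H. Narasimhan, W. Pan, P. Kar, P. Protopapas and H. Ramaswamy. Optimizing the multiclass F-measure via biconcave programming. *ICDM*, 2016.

[11] H. Narasimhan, H. Ramaswamy, A. Saha and S. Agarwal. Consistent multiclass algorithms for complex performance measures. *ICML*, 2015.

[12] H. Narasimhan, H. Ramaswamy, S. Tavker, D. Khurana, P. Netrapalli and S. Agarwal. Consistent multiclass algorithms for complex metrics and constraints. *JMLR*, 2024.

[13] OpenAI. A direct proof of optimal Max-Cut hardness. Preprint, 2026.

[14] J. Opitz and S. Burst. Macro F1 and Macro F1. arXiv:1911.03347, 2019.

[15] C. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *JCSS*, 1991.

[16] S. Schaible and J. Shi. Fractional programming: the sum-of-ratios case. *Optimization Methods and Software*, 2003.

[17] E. Schultheis, W. Kotłowski, M. Wydmuch, R. Babbar, S. Borman and K. Dembczyński. Consistent algorithms for multi-label classification with macro-at-$k$ metrics. *ICLR*, 2024.

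[18] M. Sokolova and G. Lapalme. A systematic analysis of performance measures for classification tasks. *Information Processing & Management*, 2009.

[19] X. Zeng, E. Dobriban and G. Cheng. Fair Bayes-optimal classifiers under predictive parity. *NeurIPS*, 2022.

## Appendix A. Proofs of Proposition 5.2 and Theorem 4.1

We use three standard facts [6, 9]. Let $M=(M_a)$ be a finite vector of independent Poisson variables with means $\lambda_a$, let $e_a$ be the unit vectors, and let $f,f'$ be bounded functions.

- *Mecke's formula:* $\mathbb E[M_af(M)]=\lambda_a\,\mathbb Ef(M+e_a)$.
- *Harris's inequality:* if $f$ and $f'$ are nonincreasing in every coordinate, then $\mathbb E[f(M)f'(M)]\ge\mathbb Ef(M)\,\mathbb Ef'(M)$.
- *The Poincaré inequality:* $\mathrm{Var}f(M)\le\sum_a\lambda_a\,\mathbb E(f(M+e_a)-f(M))^2$.

This appendix uses only that each $\eta_k$ is a nonzero function into $[0,1]$ with $\mathbb E\,\eta_k(X)\le\pi_k$.

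**Additional notations.** For a voter $j$ of type $(k,g_j)$, write $v_j^*=v^*_{k,g_j}$ and $r_j=\mathrm{ppv}_k(g_j)/p_k\in[0,1]$. Let $N_j(x)$ be the number of *other* active voters at $x$, of any class. The expectation $\mathbb E_a$ is over activations only, so
$$u_k(x)=\sum_{j\text{ of class }k}g_j(x)\,\mathbb E_a\frac1{1+N_j(x)}.\tag{2}$$
For $N\sim\mathrm{Poisson}(\Lambda)$, let
$$\psi(r)=\mathbb E\frac r{1+(1-r)N}.$$
This function is nondecreasing on $[0,1]$, and $\psi(1)=1$.

**Lemma A.1.** For every measurable $r:[0,1]\to[0,1]$,
$$e^{-\Lambda}+\int_0^1\Lambda e^{-\Lambda t}\psi(r(t))\,dt\ \ge\ \rho\int_0^1r(t)\,dt.$$

*Proof.* Let $m_i=\mathbb E(4+N)^{-i}$. Summing the series gives $m_1\in[0.18843,0.18844]$ and $m_2\in[0.03709,0.03710]$. By Cauchy–Schwarz, for $z\ge0$,
$$\mathbb E\frac1{1+zN}\ge\frac{m_1^2}{\mathbb E[(1+zN)(4+N)^{-2}]}=\frac{m_1^2}{m_2+z(m_1-4m_2)}\ge\frac1{1.05+1.13z}.$$
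Hence $\psi(r)\ge r/D$, where $D=2.18-1.13r>0$. For $W\ge0$, substitute $r=(2.18-D)/1.13$ and apply the arithmetic–geometric mean inequality:
$$W\psi(r)-\rho r\ge\frac{2.18W/D+\rho D-W-2.18\rho}{1.13}\ge-\frac{(\sqrt{2.18\rho}-\sqrt W)^2}{1.13}.$$
Take $W=\Lambda e^{-\Lambda t}$. The integral over $[0,1]$ of the last fraction is
$$\frac{2.18\rho-3.2\sqrt{2.18\rho}\,(1-e^{-\Lambda/2})+1-e^{-\Lambda}}{1.13}<\frac{1.72286-2.27722+0.79039}{1.13}<0.2089.$$
Since $e^{-\Lambda}>0.2096$, the claim follows. ∎

We next define a lower bound on precision. For a voter $j$ of class $k$, let
$$A_j=\sum_xw(x)g_j(x)\frac{\eta_k(x)}{p_k},\qquad B_j=\sum_xw(x)g_j(x)\Big(1-\frac{\eta_k(x)}{p_k}\Big).$$
Call the voter, and its type, *impure* if $B_j>0$. In that case $r_j=A_j/(A_j+B_j)$. Otherwise $g_j$ vanishes outside $T_k$ and $r_j=1$.

Let $J_k$ be the set of impure voters of class $k$, and let $\sigma_j=B_j/\sum_{l\in J_k}B_l$ for $j\in J_k$. Define
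$$\Psi_j=\sum_xv_j^P(x)\,\mathbb E_a\frac1{1+(1-r_j)N_j(x)},\qquad Z_k=p_k\mathbf 1\{J_k=\emptyset\}+\sum_{j\in J_k}\sigma_j\Psi_j.\tag{3}$$
Then $0\le Z_k\le p_k$.

**Lemma A.2.** For every realization of the voters, $\mathrm{ppv}_k(\tilde h_k)\ge Z_k$.

*Proof.* If $J_k=\emptyset$, then $\tilde h_k$ is nonzero and supported on $T_k$, so its precision is $p_k$.

Otherwise $u_k\ne0$, and it suffices to bound $\mathrm{ppv}_k(u_k)$. Define $A$ and $B$ like $A_j$ and $B_j$, with $u_k$ in place of $g_j$. Then $\mathrm{ppv}_k(u_k)/p_k=A/(A+B)$.

Let $\alpha_j$ be the probability vector proportional to $w\eta_kg_j$, chosen arbitrarily if $A_j=0$. By (2),
$$B\le\sum_{j\in J_k}B_j,\qquad A\ge\sum_{j\in J_k}A_j\sum_x\alpha_j(x)\,\mathbb E_a\frac1{1+N_j(x)}.$$
The function $\phi(z)=z/(1+z)$ is increasing and concave. Therefore
$$\frac A{A+B}\ge\phi\Big(\sum_{j\in J_k}\sigma_j\sum_x\alpha_j(x)\,\mathbb E_a\frac{A_j/B_j}{1+N_j(x)}\Big)\ge\sum_{j\in J_k}\sigma_j\sum_x\alpha_j(x)\,\mathbb E_a\,\phi\Big(\frac{A_j/B_j}{1+N_j(x)}\Big).$$
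The last value of $\phi$ equals $r_j/(1+(1-r_j)N_j(x))$. Since $p_kr_j\alpha_j=v_j^P$, the right side is $Z_k/p_k$. ∎

**Lemma A.3.** $\mathbb EZ_k\ge\rho\int\mathrm{ppv}_k\,d\mu_k$.

*Proof.* Fix an impure type $(k,g)$ and write $r(g)=\mathrm{ppv}_k(g)/p_k$. Add one extra voter of this type to the random voters, and let $\sigma_g^+$ and $\Psi_g^+$ be its values of $\sigma_j$ and $\Psi_j$. Both are nonincreasing in all the Poisson counts.

By (1), the number of other active voters at $x$ is unconditionally Poisson with mean at most $\Lambda$. Hence $\mathbb E\Psi_g^+\ge p_k\psi(r(g))$.

Put $W(g)=\Lambda\,\mathbb E\sigma_g^+$ for impure types, and $W(g)=0$ for the others. Mecke's formula and Harris's inequality give
$$\mathbb E\sum_{j\in J_k}\sigma_j\Psi_j=\Lambda\int_{\text{impure}}\mathbb E[\sigma_g^+\Psi_g^+]\,d\mu_k\ge p_k\int W\,\psi(r)\,d\mu_k.$$

For any set $S$ of types of class $k$, Mecke's formula also gives
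$$\int_SW\,d\mu_k=\mathbb E\sum_{j\in J_k:\,g_j\in S}\sigma_j\le1-e^{-\Lambda\mu_k(S)}.\tag{4}$$
Indeed, the sum is at most one, and it vanishes if no voter has type in $S$. When $S$ contains all types, the expectation equals $\Pr(J_k\ne\emptyset)$. Consequently,
$$\frac{\mathbb EZ_k}{p_k}\ge1-\int W\,(1-\psi(r))\,d\mu_k.$$

Let $r^\uparrow$ be the nondecreasing quantile function of $r(g)$ under $\mu_k$. Apply (4) to the sets $S_z=\{g:1-\psi(r(g))>z\}$:
$$\int W(1-\psi(r))\,d\mu_k\le\int_0^1\big(1-e^{-\Lambda\mu_k(S_z)}\big)\,dz=\int_0^1\Lambda e^{-\Lambda t}\big(1-\psi(r^\uparrow(t))\big)\,dt.$$
The equality holds because $\{t:1-\psi(r^\uparrow(t))>z\}$ is an initial interval of length $\mu_k(S_z)$. Thus
$$\frac{\mathbb EZ_k}{p_k}\ge e^{-\Lambda}+\int_0^1\Lambda e^{-\Lambda t}\psi(r^\uparrow(t))\,dt,$$
and Lemma A.1 completes the proof. ∎

**Proof of Proposition 5.2.** The precision bound follows from Lemmas A.2 and A.3.

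For recall, let $\ell_k(x)=\int g(x)\,d\mu_k$ and $\ell(x)=\sum_k\ell_k(x)\le1$. The numbers of active voters of the different classes at $x$ are independent Poisson variables with means $\Lambda\ell_k(x)$. So, whenever $\ell(x)>0$,
$$\mathbb Eu_k(x)=\ell_k(x)\frac{1-e^{-\Lambda\ell(x)}}{\ell(x)}\ge(1-e^{-\Lambda})\,\ell_k(x)\ge\rho\,\ell_k(x).$$
The claim follows because recall is linear. ∎

Two bounds in expectation do not by themselves give one classifier that is good for both measures. Step 2 provides the concentration needed for this. Let $Z^P=\sum_kZ_k$, $Z^R=\sum_k\mathrm{rec}_k(u_k)$ and $C_0=2/(\varepsilon\delta)$.

**Lemma A.4.** Let $V^*$ be the values before the replacement in Step 2, and draw the voters after it. For each $*\in\{P,R\}$, with probability at least $3/4$,
$$Z^*\ge(1-\varepsilon)^2\rho V^*-C_0.$$

*Proof.* By (1), $\sum_k\int\langle g,\nu^*\rangle\,d\mu_k\le\|\nu^*\|_1\le V^*$, both before and after the replacement. Hence the heavy functions have total mass at most $2/\delta$, and replacing them lowers each $V^*$ by at most $2/\delta$.

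Drop the superscript. We may assume $V\ge C_0$, since otherwise the claim is trivial. By Lemma A.3 and Proposition 5.2,
$$m:=\mathbb EZ\ge\rho(V-2/\delta)\ge(1-\varepsilon)\rho V\ge V/2.$$

Add a voter of type $(l,g)$ from the modified plan. The term of class $l$ in $Z$ changes by at most $c_l(g)\le1$, where $c_l(g)=p_l$ for precision and $c_l(g)=\mathrm{rec}_l(g)$ for recall. In both cases $\sum_l\int c_l\,d\mu_l\le5m$. For precision this holds because $\mathbb EZ_l\ge e^{-\Lambda}p_l$, and for recall it follows from Proposition 5.2.

For every other class $k$, the set $J_k$ and the weights $\sigma_j$ are unchanged. Each expectation $\mathbb E_a$ in (2) and (3) changes by at most $g(x)$. These classes therefore change $Z$ by at most
$$Y_g=\sum_j\langle g,v_j\rangle,$$
where the sum is over the existing voters.

This is a Poisson sum of terms in $[0,1]$, so its mean and variance are both at most $\Lambda\langle g,\nu\rangle$. As $g$ is not heavy,
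$$\mathbb EY_g^2\le\Lambda\langle g,\nu\rangle(1+\Lambda\delta V).$$
The Poincaré inequality now yields
$$\mathrm{Var}\,Z\le2\Lambda\sum_l\int\big(c_l(g)^2+\mathbb EY_g^2\big)\,d\mu_l\le10\Lambda m+2\Lambda^2V(1+\Lambda\delta V)\le26m+32\delta m^2.$$
Since $m\ge1/(\varepsilon\delta)$, this is at most $33\delta m^2$. By Chebyshev's inequality,
$$\Pr(Z<(1-\varepsilon)m)\le33\delta/\varepsilon^2<1/4.\qquad∎$$

**Proof of Theorem 4.1.** Fix a plan $\mu$ from Step 1. In each repetition, both bounds of Lemma A.4 hold with probability at least $1/2$. Giving the remaining probability to class $1$ costs at most one unit of total precision, and no recall. Since $(1-\varepsilon)^3\rho>0.79$, a successful repetition gives
$$KP(h)\ge0.79\,KP(\mu)-C_0-1,\qquad KR(h)\ge0.79\,KR(\mu)-C_0.$$
By a union bound, every plan has a successful repetition with probability at least $0.95$. This leaves room for the error of finite-accuracy sampling.

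Now let $f$ be any classifier. Round its precision on class $k$ down to a multiple $s_k$ of $1/K$. Setting $\lambda_{ks_k}=1$ and $y_{ks_k}=f_k$ is feasible for
$$i=\Big\lfloor\sum_ks_k\Big\rfloor\ge KP(f)-2.$$
The plan for this $i$ therefore has $KP(\mu)\ge KP(f)-2$ and $R(\mu)\ge R(f)$. The theorem follows with $C=C_0+3$. ∎

## Appendix B. Proofs of Corollaries 4.2 and 4.3

**Proof of Corollary 4.2.** If $K\ge4C/\xi$, apply Theorem 4.1.

Otherwise $K$ is bounded. Let $\beta=\xi/8$ and enumerate all vectors $(s_k)$ of multiples of $\beta$ with $0\le s_k\le p_k$. For each vector, maximize $R(h)$ over classifiers subject to $\mathbb E[(\eta_k-s_k)h_k]\ge0$ for all $k$. This is a linear program. Replace its solution by the classifier
$$h_k'=(1-e)h_k+\frac\beta K\mathbf 1_{T_k},\qquad e=\frac\beta K\sum_l\mathbf 1_{T_l}\le\beta.$$
Then $\mathrm{ppv}_k(h'_k)\ge(1-\beta)s_k$, even if $h_k=0$, and $R(h')\ge(1-\beta)R(h)$.

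Any classifier $f$ is feasible for the vector of its rounded-down precisions. For that vector, $P(h')\ge P(f)-2\beta$ and $R(h')\ge R(f)-\beta$. The best candidate thus has $F(h')\ge\mathrm{OPT}-\xi$. ∎

**Proof of Corollary 4.3.** Let $\zeta=\gamma/K^3$. Fix a classifier $f$ with all prediction rates at least $\gamma$ and $F(f)\ge\mathrm{OPT}_\gamma-1/K$. Write $z(h)=(\mathbb Eh_k,\mathbb E[\eta_kh_k])_k$. Let $\hat z(h)$ be its sample version, with $\hat\eta$ in place of $\eta$, and let $\hat\pi_k$ be the sample mean of $\hat\eta_k$.

Call $x\mapsto\arg\max_k(a_k\hat\eta_k(x)+b_k)$, with ties broken by index, a *linear rule*. Each of its decision regions is an intersection of $K-1$ halfspaces in $\hat\eta(x)$, so these regions have VC dimension $\mathrm{poly}(K)$. With $\mathrm{poly}(K,1/\gamma)$ samples, the following therefore hold with probability $0.9$:

- $\|\hat z(h)-z(h)\|_\infty\le2\zeta$ for $h=f$ and for all mixtures $h$ of linear rules;
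- $|\hat\pi_k-\pi_k|\le2\zeta$ for all $k$.

Let $\theta_k$ be the largest number such that $\{\hat\eta_k\ge\theta_k\}$ has sample mass at least $\gamma/K$. It is positive because $\hat\pi_k>\gamma/K$. Replacing $\hat\eta_k$ by $\min(\hat\eta_k,\theta_k)$ lowers any sample numerator by at most $\gamma/K$. So the truncated sample precisions and recalls of $f$ are within $O(1/K)$ of their true values.

Run PoissonVote on the sample, with the truncated functions and the denominators $\hat\pi_k$. Appendix A applies to such inputs. With probability $0.9$, the best output $h$ has truncated sample score at least $0.79F(f)-O(1/K)$. Undoing the truncation can only raise this score. By Step 4, each class has sample prediction rate at least $\varepsilon\gamma/K^2$.

Every linear function of $\hat z$ is maximized by a linear rule. As in [11], we can thus run the Frank–Wolfe method with linear rules, here on the squared distance to $\hat z(h)$. After $O(\zeta^{-2})$ steps it gives a mixture $\bar h$ with $\|\hat z(\bar h)-\hat z(h)\|_\infty\le\zeta$.

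Hence $\|z(\bar h)-\hat z(h)\|_\infty\le3\zeta$. Every true precision and recall of $\bar h$ is then within $O(\zeta K^2/(\varepsilon\gamma))=O(1/K)$ of the corresponding sample value for $h$. Output $\bar h$. ∎

## Appendix C. Proofs of Theorems 4.4 and 5.3

**Additional notations.** Let $G$ be a loopless multigraph with $n$ vertices, $m$ edges, degrees $d_v\ge1$ and maximum degree $\Delta$. For a vertex set $S$, let $\mathrm{vol}(S)=\sum_{v\in S}d_v/(2m)$. Let $\mathrm{cov}(S)$ and $\mathrm{cut}(S)$ be the fractions of edges with at least one and with exactly one endpoint in $S$. Counting endpoints gives
$$1-\mathrm{vol}(S)+\mathrm{cov}(S)=1+\mathrm{cut}(S)/2.\tag{5}$$
By Cauchy–Schwarz, for every $\theta\in[0,1]$,
$$H(x,y)\le2\theta^2x+2(1-\theta)^2y.\tag{6}$$

Fix a rational $L\ge9\Delta/8$, and put $\tau=1/(4n)$, $a=2m/\Delta$ and $b=m/L$. We define a distribution whose classes are the vertices and one extra class $0$, so $K=n+1$. Masses are given before normalization, and all label probability not listed goes to class $0$.

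- Each edge is a point of mass $1$. Each of its endpoints has label probability $\tau$ there.
- Each vertex $v$ has a point $x_v$ of mass $\tau^3$, with $\eta_v(x_v)=d_v/\Delta$.
- One further point $\bot$ has mass $nL$, with $\eta_v(\bot)=(\tau L-\tau d_v-\tau^3d_v/\Delta)/(nL)\in[0,\tau/n]$.

Every vertex class has total mass $\tau L$, and $\eta_v\le\tau$ outside $x_v$.

**Lemma C.1.**

(i) For every $S$, some deterministic classifier that uses all classes has
$$KP\ge a(1-\mathrm{vol}(S)),\qquad KR\ge b\,\mathrm{cov}(S).$$

(ii) Given a classifier $h$, let $z_v$ be the mass outside $x_v$ that it assigns to $v$. If $\{v:z_v\ge2\tau^2\}\subseteq S\subseteq\{v:z_v\ge\tau^2\}$, then
$$KP(h)\le a(1-\mathrm{vol}(S))+2,\qquad KR(h)\le b\,\mathrm{cov}(S)+3.$$

*Proof.* For (i), assign each $x_v$ to $v$, each covered edge to an endpoint in $S$, and everything else to class $0$. A vertex outside $S$ has precision $d_v/\Delta$. Each covered edge contributes $1/L$ to total recall.

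For (ii), a vertex in $S$ has precision at most $(\tau^3+\tau z_v)/z_v\le2\tau$. Any other vertex has precision at most $d_v/\Delta+\tau$, and class $0$ has precision at most $1$. Summing gives the first bound.

The edges contribute at most $b\,\mathrm{cov}(S)$ to the total recall of the classes in $S$, and at most $2\tau^2$ to that of each other vertex. Each $x_v$ contributes at most $\tau^2$ to the recall of $v$. The point $\bot$ contributes at most $1$ in total to the vertex classes, and class $0$ has recall at most $1$. Summing gives the second bound. ∎

**Proof of Theorem 4.4.** Let $G_0$ be a Max-Cut instance without isolated vertices, with optimal cut fraction $c\ge1/2$. We may assume that $c$ is known, by trying each of its polynomially many possible values and keeping the best cut found.

Let $G$ consist of $2M$ disjoint copies of $G_0$, for a large constant $M$. Take $L=\Delta(1+c)^2/2$. Then $b=a/(1+c)^2$ and $a\ge4M$.

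Choose one side of an optimal cut in half of the copies, and the other side in the rest. This set has volume $1/2$ and coverage $(1+c)/2$. Lemma C.1(i) gives
$$K\cdot\mathrm{OPT}\ge H\Big(\frac a2,\frac a{2(1+c)}\Big)=\frac a{2+c}.\tag{7}$$

Conversely, take any classifier $h$ and a set $S$ as in Lemma C.1(ii). With $\theta=1/(2+c)$ we have $(1-\theta)^2b=\theta^2a$. So (5) and (6) give
$$KF(h)\le\frac a{(2+c)^2}\big(2+\mathrm{cut}(S)\big)+O(1).$$

Suppose that $F(h)\ge\alpha\,\mathrm{OPT}-C'/K$, where we may take $\alpha\le1$. Combining the two bounds and using $c\ge1/2$,
$$\mathrm{cut}(S)\ge\alpha(2+c)-2-O(1/M)\ge(5\alpha-4)c-O(1/M).$$
Some copy of $G_0$ has a cut fraction at least this large. If $\alpha>84/85$, then $5\alpha-4>16/17$. Approximating Max-Cut within any constant factor above $16/17$ is NP-hard [7]. We obtain NP $\subseteq$ BPP, and hence NP = RP. This proves (a).

For (b), there is a constant $\Delta$ such that Max-Cut on graphs of maximum degree $\Delta$ is NP-hard to approximate within some constant factor below one [2, 15]. Since $K\le2m+1$, (7) gives $\mathrm{OPT}\ge2/(9\Delta)$. An additive error $\xi_0$ therefore implies the factor $\alpha=1-9\Delta\xi_0/2$. For small enough $\xi_0$, the same argument applies.

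Finally, the distribution can be sampled efficiently. All its normalized point masses and class priors are at least some $\gamma=1/\mathrm{poly}(m)$, so (7) also holds for $\mathrm{OPT}_\gamma$. By running a learner's output polynomially many times, we can estimate every $z_v$ to within $\tau^2/3$ with high probability. Thresholding the estimates at $3\tau^2/2$ gives a set $S$ as in Lemma C.1(ii), and the reduction goes through unchanged. ∎

**Proof of Theorem 5.3.** Let $G$ be the complete graph, so that $a=n$. For a rational $t\in(0,1]$, take $L=2\Delta/t$, so that $b=nt/4$.

Let $\mu_v$ put mass $1/2$ on the indicator of $x_v$, and mass $1/2$ on the indicator of the edges at $v$. Let $\mu_0$ be concentrated on zero. Each edge is claimed exactly once on average, so this is a plan. It has $KP(\mu)\ge n/2$ and $KR(\mu)\ge nt/4$, and hence
$$K\,H(P(\mu),R(\mu))\ge\frac{nt}{t+2}.$$

Given a classifier $h$, take $S$ as in Lemma C.1(ii) and let $\beta=1-\mathrm{vol}(S)$. Then $\mathrm{cov}(S)\le1-\beta^2+O(1/n)$. Using (6) with $\theta=t/(t+2)$,
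$$KF(h)\le\frac{2nt}{(t+2)^2}\big(t\beta+1-\beta^2\big)+O(1)\le\frac{nt}{t+2}\cdot\frac{2+t^2/2}{t+2}+O(1).$$
The last fraction equals $2(\sqrt2-1)$ at $t=2(\sqrt2-1)$. Choose a rational $t$ for which it is below $\alpha$, and let $n$ be large. ∎
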